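# FedTrial: Minimax-Optimal Client Selection from Few Loss Trials in Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous federated learning (FL), the progress made in a round depends on which clients train in it. FedCor predicts this progress from *trials*: a random cohort trains, and every client reports how the resulting model changes its loss. Trials are expensive, so we ask how many are needed. Consider $N$ clients with $G$-Lipschitz, $M$-smooth losses, step size $\eta$, and cohort size $\log N\le C\le\sqrt N$. We propose FedTrial, which uses $m$ trials to find a cohort whose global loss decrease is, in expectation, within
$$O\Big(\eta G^2\Big(\frac{\sqrt{\log N}}{m\sqrt C}+M\eta\Big)\Big)$$
of the best possible. The bound is dimension-free and needs no Gaussian, low-rank or convexity assumption. For $\log N\le m\le (N/C)^\gamma$ with any fixed $\gamma<1$, both terms are optimal up to constants, even for a server that sees individual updates and designs its trials adaptively. Rules that score clients independently cannot beat the order $\eta G^2/\sqrt{mC}$. Using the correlations between clients therefore yields a quadratic saving in trials.

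## 1. Introduction

Federated learning trains a shared model while the data stay with the clients [1]. In each round only a small cohort of clients uploads an update. When client data differ, one cohort may lower the global loss while another raises it, which motivates active client selection [2, 3].

FedCor, by Tang et al. [4], takes as its target the cohort with the largest one-round decrease of the global loss. Since trying every cohort is infeasible, it tries a few random ones, collects the loss changes of all clients, and fits a Gaussian Process (GP) to them. Every trial requires a broadcast to the whole population, so the method is useful only if few trials suffice. Tang et al. support this experimentally. To our knowledge, the underlying question has not been studied:

> *How close to the best cohort can a server get with $m$ trials, and how much of this is due to correlations between clients?*

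Our answer rests on two observations.

1. A trial is both a **sample** and a **census**. Its update is a noisy sample of the global gradient. Its loss changes show, for the entire population, how the gradients project on one direction.
2. The two roles **multiply**. Trials tend to point along the directions in which clients differ most, so the census removes the largest components of the sampling error.

A toy example shows the effect. Let the model be a scalar, and let the gradient be $+1$ on 50.5% of the clients and $-1$ on the rest. Averaging updates takes about $10^4$ of them to find the sign of the global gradient. A single trial with a nonzero update sorts all clients into the two types, and counting then gives the global gradient exactly. We show that a quadratic gain survives in every dimension and for every population.

Our contributions are as follows.

1. We give a selection strategy whose regret decays as $1/m$, using the same trials as FedCor (Theorem 1). It tolerates local steps and trials from earlier rounds (Corollary 1).
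2. We prove a matching lower bound for all adaptive strategies when $C\ge\log N$ (Theorem 2). For smaller cohorts, we prove a matching bound for strategies based on uniformly random trials, when $m$ is polynomial in $N$ (Theorem 3).
3. We prove that scoring clients independently limits the decay to $1/\sqrt m$ (Theorem 4). This makes precise the premise of FedCor that correlations matter.

## 2. Related Work

Client selection has been based on local losses [2, 3], loss correlations [4], and diversity [5, 6]. Nguyen et al. [7] use the inner product of a client's gradient with the global gradient, which they estimate by sampling. Gradient inner products also serve as influence scores [8], and can be estimated from forward passes [9]. We know of no minimax analysis of the number of trials in these works. Ranking clients against a sampled mean gradient is subject to Theorem 4.

Our estimator uses a classical principle: handle a low-rank main part exactly and sample only the remainder. It appears in randomized integration [10], control functionals [11] and Hutch++ [12], and the form we use is a ridge version of the regression estimator of survey sampling [13]. For $C=1$, our Lemma 2 is a standard ridge-leverage bound [14]. For larger cohorts we derive it from a comparison theorem of Tropp [15]. Kernel thinning [16] approximates all kernel means to error $O(\sqrt{\log N}/m)$ with $m$ points, but chooses them by examining a much larger input. In FL, every examined point costs an update.

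The new parts here are the sharp guarantee from cohort averages, its stability under curvature, and the lower bounds for selection. Our treatment of adaptivity uses Gaussian conditioning, in the spirit of matrix-vector query lower bounds such as [17].

## 3. Preliminary

There are $N\ge 8$ equally weighted clients with losses $l_k:\mathbb R^d\to\mathbb R$, and $L=\frac1N\sum_k l_k$. A *cohort* is a set of $C\le\sqrt N$ clients. For a per-client quantity $x_k$, we write $\bar x$ for its mean over all clients and $\bar x(K)$ for its mean over a cohort $K$.

At the current model $w$, client $k$ computes an update $h_k(w)$. Training with cohort $K$ produces the model $w-\eta v(K)$, where $v(K)=\frac1C\sum_{k\in K}h_k(w)$.

**Assumption 1.** Each $l_k$ is $G$-Lipschitz and has an $M$-Lipschitz gradient, and $M\eta\le1$. The updates are deterministic, with $\|h_k(w)\|\le G$ and $\|h_k(w)-\nabla l_k(w)\|\le M\eta G$.

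The update conditions hold for any number $E$ of local gradient steps of size $\eta/E$. In that case $h_k$ averages gradients taken within distance $\eta G$ of $w$.

Logarithms are natural, and $c$ denotes a positive absolute constant that may change from line to line. We set
$$\rho(m)=\frac{\sqrt{\min\{m,\log N\}}}{m\sqrt C},\qquad \Lambda=1+\frac{\log N}{C}.$$
Note that $\Lambda\le2$ when $C\ge\log N$.

## 4. Methodology

Sec. 4.1 reduces selection to estimating one score per client. Sec. 4.2 shows that random cohorts cover the main directions of heterogeneity. Sec. 4.3 gives the strategy and its guarantee, Sec. 4.4 interprets it, and Sec. 4.5 reuses trials across rounds.

### 4.1. Problem Formulation

The target of [4, Sec. 4.1] is to minimize $\Delta L(K)=L(w-\eta v(K))-L(w)$. We measure a cohort by its regret
$$\mathrm{Reg}(K)=\Delta L(K)-\min_{K'}\Delta L(K').$$

A *trial* with cohort $S_i$ returns the aggregate $v_i=v(S_i)$ and the normalized loss decreases
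$$y_{ik}=\frac{l_k(w)-l_k(w-\eta v_i)}{\eta},\qquad k=1,\dots,N.$$
We consider two classes of possibly randomized rules, each of which outputs a cohort.

- A **uniform $m$-trial rule** sees the losses at $w$ and the outcomes of $m$ trials with independent, uniformly random cohorts. This is how FedCor collects data.
- An **adaptive $m$-trial rule** may request $mC$ individual updates $h_k(w)$. It may also poll all $N$ losses at $w$ and at $m$ further models of its choice. It may make these queries adaptively and in any order.

Every uniform rule is an adaptive rule. Let $g_k=\nabla l_k(w)$, and define the *score* $s_k=\langle g_k,\bar g\rangle$.

**Lemma 1.** *If $\hat K$ consists of $C$ clients with the largest estimates $\hat s_k$, then*
$$\mathrm{Reg}(\hat K)\le 2\eta\max_k|\hat s_k-s_k|+3M\eta^2G^2 .$$

The proof is in Appendix A.1. The difficulty is that all $N$ scores must be accurate at once, although most clients never upload an update.

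### 4.2. Covering Heterogeneity with Random Cohorts

Let $\Gamma=\frac1N\sum_k(g_k-\bar g)(g_k-\bar g)^\top$. The next lemma says that a direction of large variance cannot be nearly orthogonal to all the trials. It is proved in Appendix A.2.

**Lemma 2.** *There is an absolute constant $c_1\ge1$ with the following property. Let $b\ge c_1\log N$, let $S_1,\dots,S_b$ be independent uniform cohorts, and let $U=[\bar g(S_1),\dots,\bar g(S_b)]$. With probability at least $1-1/N$,*
$$\Gamma\preceq \frac{c_1C}{b}\Big(UU^\top+\frac{G^2\Lambda}{C}I\Big).$$

### 4.3. Client Selection Strategy

Let $b=\lfloor m/2\rfloor$, and let $\delta$ be an accuracy parameter. For fresh trials we take $\delta=M\eta$.

> **Algorithm 1: FedTrial**
>
> **Input:** $m$ uniform trials and the ridge $\lambda=G^2(\Lambda/C+b\delta^2)$.
>
> **(i) Embedding.** From the first $b$ trials, form $V=[v_1,\dots,v_b]$ and $\phi_k=(y_{1k},\dots,y_{bk})^\top$ for each client.
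>
> **(ii) Calibration.** Compare the next $b$ cohorts with the population:
> $$a=(V^\top V+\lambda I)^{-1}\Big(\bar\phi-\frac1b\sum_{i=b+1}^{2b}\bar\phi(S_i)\Big).$$
>
> **(iii) Selection.** Output $C$ clients with the largest values of
> $$\hat s_k=\frac1b\sum_{i=b+1}^{2b}y_{ik}+\langle a,\phi_k\rangle .$$

The algorithm solves one $b\times b$ linear system and never uses an individual update.

Call the trials *$\delta$-accurate* for fixed vectors $g_1,\dots,g_N$ of norm at most $G$ if, for all $i$ and $k$,
$$\|v_i-\bar g(S_i)\|\le\delta G,\qquad |y_{ik}-\langle g_k,v_i\rangle|\le\delta G^2. \tag{1}$$

**Lemma 3.** *Let $2\le m\le N$. Suppose the cohorts are independent and uniform, the trials are $\delta$-accurate, and $(S_{b+1},\dots,S_{2b})$ is independent of the first $b$ trials and their outcomes. Then*
$$\mathbb E\max_k|\hat s_k-\langle g_k,\bar g\rangle|\le cG^2\big(\sqrt\Lambda\,\rho(m)+\delta\big).$$

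**Theorem 1.** *Under Assumption 1, for $2\le m\le N$, the output of FedTrial satisfies*
$$\mathbb E\,\mathrm{Reg}(\hat K)\le c\,\eta G^2\big(\sqrt\Lambda\,\rho(m)+M\eta\big).$$

The proofs are in Appendices A.3 and A.4.

### 4.4. Insights into the Strategy

**(i) The rate.** Suppose $\delta=0$ and $G=1$. Let $e$ be the error of the second-half mean update as an estimate of $\bar g$. Plain averaging has score error $\langle g_k,e\rangle$. Calibration changes it to $\langle Qg_k,e\rangle$, where $Q=\lambda(VV^\top+\lambda I)^{-1}$ damps the directions already tried.

By Lemma 2, the remaining variance is $O(\Lambda/m)$ in every direction. Averaging over order $mC$ sampled clients divides it by $mC$. Taking the maximum over clients costs a factor $\sqrt{\log N}$ in the error.

**(ii) The information used.** The likelihood fitted by FedCor depends only on the loss-change vectors. Step (ii) also uses *who was in each trial*, and thereby measures how unrepresentative those cohorts were. It compares the same measured vectors $\phi_k$ on the sample and on the population, so systematic curvature errors cancel before the linear system is solved.

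### 4.5. Reusing Trials in FL

FedCor runs trials only every $\Delta t$ rounds and reuses old ones, on the empirical grounds that the loss covariance changes slowly. For FedTrial, this reuse has a guarantee.

**Corollary 1.** *Suppose $2\le m\le N$ uniform trials are run at fixed times during rounds $t-R,\dots,t$, each at the model current at that time. The training cohorts in these rounds may depend arbitrarily on the past. With $\delta=(R+1)M\eta$, the regret of FedTrial in round $t$ satisfies*
$$\mathbb E\,\mathrm{Reg}(\hat K)\le c\,\eta G^2\big(\sqrt\Lambda\,\rho(m)+(R+1)M\eta\big).$$

With one trial every $\Delta t$ rounds, one can take $R=m\Delta t$.

## 5. Lower Bounds

Table 1 summarizes the comparison. In the theorems below, an *instance* is a family of losses and updates satisfying Assumption 1, in a dimension of our choice. The proofs are in Appendix B.

| Rules | Lower bound | Attained by FedTrial |
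|---|---|---|
| Independent scoring | $\frac1{\sqrt{mC}}$ | (FedTrial is not in this class) |
| Uniform trials | $\frac{\sqrt{\log N}}{m\sqrt C}+\frac{\log N}{mC}+M\eta$ | for all $C\le\sqrt N$ |
| Adaptive trials | $\frac{\sqrt{\log N}}{m\sqrt C}+M\eta$ | for $\log N\le C\le\sqrt N$ |

*Table 1. Worst-case expected regret in units of $\eta G^2$, up to constants, for $N^{1-\gamma}\le m\le(N/C)^\gamma$.*

### 5.1. Adaptive Trials

**Theorem 2.** *For each $\gamma\in(0,1)$ there are $c_\gamma>0$ and $N_\gamma$ such that the following holds for $N\ge N_\gamma$ and $1\le m\le(N/C)^\gamma$. Every adaptive $m$-trial rule has an instance on which*
$$\mathbb E\,\mathrm{Reg}\ge c_\gamma\,\eta G^2\big(\rho(m)+M\eta\big).$$

Thus, when $C\ge\log N$, uniformly random trials are already optimal up to a constant. Adaptivity, access to individual updates and freedom in the polled models give no further gain in order.

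### 5.2. Small Cohorts

When $C<\log N$, uniform trials can miss entire clusters of clients. This forces the factor $\sqrt\Lambda$ in Theorem 1.

**Theorem 3.** *For each $\gamma\in(\frac12,1)$ there are $c_\gamma>0$ and $N_\gamma$ such that the following holds for $N\ge N_\gamma$ and $N^{1-\gamma}\le m\le(N/C)^\gamma$. Every uniform $m$-trial rule has an instance on which*
$$\mathbb E\,\mathrm{Reg}\ge c_\gamma\,\eta G^2\big(\sqrt\Lambda\,\rho(m)+M\eta\big).$$

### 5.3. Independent Scoring

Call a rule *independent* if it runs $m$ uniform trials, gives client $k$ the value $f(l_k;v_1,\dots,v_m)$, and selects the top $C$ clients, breaking ties uniformly at random. The function $f$ is common to all clients. It may be random and may inspect the client's entire loss function. Examples are ranking by current loss, by average loss change, and by alignment with the mean trial update.

**Theorem 4.** *For sufficiently large $N$ and $1\le m\le N$, every independent rule has a one-dimensional instance with linear losses on which*
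$$\mathbb E\,\mathrm{Reg}\ge \frac{c\,\eta G^2}{\sqrt{mC}}.$$

Consider a target regret $\epsilon\eta G^2$ above the curvature term, with $C\ge\log N$ and trial counts in the ranges above. Independent rules need order $1/(C\epsilon^2)$ trials, whereas order $\sqrt{\log N/C}\,/\epsilon$ trials suffice for FedTrial.

## 6. Conclusion and Future Work

We determined the minimax regret of the one-round selection problem posed by FedCor, in terms of the number of trials. Correlations between clients improve the decay from $1/\sqrt m$ to $1/m$ without any structural assumption on the population, and one ridge regression on FedCor's own trials attains the optimum.

For adaptive rules with $C<\log N$, our bounds differ by the factor $\sqrt\Lambda$, and we leave this gap open. The results assume equal client weights and deterministic local updates. They concern one-round regret and do not by themselves give a convergence rate for training. We have not optimized constants or run experiments.

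## A. Theoretical Analysis

Replacing $l_k(w)$ by $G^{-2}l_k(Gw)$ and rescaling the updates preserves $M$ and $\eta$, and divides regrets by $G^2$. We therefore take $G=1$ in both appendices.

### A.1. Proof of Lemma 1

Smoothness gives $|\Delta L(K)+\eta\langle\bar g,v(K)\rangle|\le M\eta^2/2$. Since $\|v(K)-\bar g(K)\|\le M\eta$, we obtain
$$|\Delta L(K)+\eta\bar s(K)|\le\tfrac32M\eta^2 .$$
The choice of $\hat K$ gives $\bar s(K)-\bar s(\hat K)\le2\max_k|\hat s_k-s_k|$ for every $K$. Apply both inequalities with $K$ an optimal cohort. ∎

### A.2. Proof of Lemma 2

We use the following result.

**Fact** ([15, Theorem 2.3]). *Let $W$ be a random positive semidefinite $D\times D$ matrix with $\mathbb E\|W\|^2<\infty$. Let $X$ be a symmetric Gaussian matrix with $\mathbb EX=\mathbb EW$ and $\operatorname{Var}(\operatorname{tr}BX)\ge\mathbb E(\operatorname{tr}BW)^2$ for all symmetric $B$. Let $Y$ and $Z$ be sums of $q$ independent copies of $W$ and $X$, respectively, and put $\sigma_*^2=\max_{\|\theta\|=1}\operatorname{Var}(\theta^\top Z\theta)$. Then, for $t\ge0$,*
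$$\Pr\{\lambda_{\min}(Y)\le\mathbb E\lambda_{\min}(Z)-t\}\le2D\exp\big(-t^2/(2\sigma_*^2)\big).$$

**Normalization.** Assume $\Gamma\ne0$, and work in the range of $\Gamma$, whose dimension is at most $N$. Let $c_2\ge2$ be a large constant and put $c_1=6c_2$. Set $q=\lfloor b/2\rfloor$, so that $q\ge b/3\ge c_2\log N$. Define
$$\tau=\frac{c_2\Lambda}{q},\quad H=\Gamma+\tau I,\quad u_k=H^{-1/2}(g_k-\bar g),\quad A=H^{-1/2}\Gamma H^{-1/2}.$$
Then $A=\frac1N\sum_ku_ku_k^\top\preceq I$, $\operatorname{tr}A\le1/\tau$ and $\|u_k\|^2\le4/\tau$.

The vectors $d_i=\bar g(S_{2i})-\bar g(S_{2i-1})$, $i\le q$, are independent and identically distributed. They satisfy $\mathbb E d_id_i^\top=2\kappa\Gamma/C$, where $\kappa=\frac{N-C}{N-1}\ge\frac12$. Put
$$x_i=\sqrt{C/(2\kappa)}\,H^{-1/2}d_i,\qquad W_i=x_ix_i^\top+I-A .$$
Then $W_i\succeq0$ and $\mathbb EW_i=I$. Dropping the index, for symmetric $B$ we have
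$$\mathbb E(\operatorname{tr}BW)^2\le(\operatorname{tr}B)^2+\mathbb E(x^\top Bx)^2. \tag{2}$$

**Fourth moments.** With probability at least $1-C^2/(2N)\ge\frac12$, $C$ independent uniform indices are distinct. Hence the expectation of a nonnegative function of two independent cohorts is at most four times its expectation under sampling with replacement.

Let $u,u'$ be independent uniform draws from $(u_k)$, and let $f=u-u'$. Let $y$ be a sum of $C$ independent copies of $f$, and write $B'=A^{1/2}BA^{1/2}$. Since $f$ has mean zero and covariance $2A$,
$$\mathbb E(y^\top By)^2=C\,\mathbb E(f^\top Bf)^2+C(C-1)\big[4(\operatorname{tr}BA)^2+8\|B'\|_F^2\big].$$
Expanding $f^\top Bf$ into three terms gives $\mathbb E(f^\top Bf)^2\le6\mathbb E(u^\top Bu)^2+12\|B'\|_F^2$. Therefore
$$\mathbb E(x^\top Bx)^2\le\frac{4}{C^2}\mathbb E(y^\top By)^2\le16(\operatorname{tr}BA)^2+80\|B'\|_F^2+\frac{24}{C}\mathbb E(u^\top Bu)^2. \tag{3}$$

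**Gaussian model.** Let $\beta,\beta',\beta_1,\dots,\beta_N$ and the entries of a square matrix $\Omega$ be independent standard normals. By (2) and (3), the Fact applies with
$$X=I+\beta I+4\beta'A+9A^{1/2}\frac{\Omega+\Omega^\top}{2}A^{1/2}+\frac5{\sqrt{CN}}\sum_k\beta_ku_ku_k^\top .$$
Chevet's inequality gives $\mathbb E\|A^{1/2}\Omega A^{1/2}\|\le c\sqrt{\|A\|\operatorname{tr}A}\le c/\sqrt\tau$. The matrix Khintchine inequality [15, Eq. (2.12)] gives
$$\mathbb E\Big\|\sum_k\beta_ku_ku_k^\top\Big\|\le\Big(2\log(2N)\Big\|\sum_k\|u_k\|^2u_ku_k^\top\Big\|\Big)^{1/2}\le\sqrt{8N\log(2N)/\tau}.$$
Thus $\mathbb E\|X-I\|\le c(1+\sqrt{\Lambda/\tau})\le c\sqrt{q/c_2}$.

The sum $Z$ is distributed as $qI+\sqrt q\,(X-I)$, so $\mathbb E\lambda_{\min}(Z)\ge3q/4$ when $c_2$ is large. Also,
$$\sigma_*^2\le q\Big(98+\frac{100}{C\tau}\Big)\le\frac{198\,q^2}{c_2\log N}.$$
Apply the Fact with $t=q/4$. For large $c_2$, it gives $\sum_iW_i\succeq\frac q2I$ with probability at least $1-1/N$.

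**Conclusion.** On this event, multiplying by $H^{1/2}$ on both sides yields
$$\tfrac q2\Gamma\preceq C\sum_id_id_i^\top+c_2\Lambda I .$$
This extends to all of $\mathbb R^d$, because each $d_i$ lies in the range of $\Gamma$. Finally, $\sum_id_id_i^\top\preceq2UU^\top$ and $q\ge b/3$, which gives the claim. ∎

### A.3. Proof of Lemma 3

**Error decomposition.** By (1), $\phi_k=V^\top g_k+\xi_k$ with $\|\xi_k\|\le\sqrt b\,\delta$. Define
$$e=\frac1b\sum_{i=b+1}^{2b}\bar g(S_i)-\bar g,\qquad \zeta=\frac1b\sum_{i=b+1}^{2b}\bar\xi(S_i)-\bar\xi .$$
Conditionally on the first $b$ trials, these are errors of sample means, so
$$\mathbb E\|e\|\le(bC)^{-1/2},\qquad\mathbb E\|\zeta\|\le\delta/\sqrt C. \tag{4}$$

Let $T=(V^\top V+\lambda I)^{-1}$ and $Q=I-VTV^\top=\lambda(VV^\top+\lambda I)^{-1}$. Then $a=-T(V^\top e+\zeta)$. By (1), the first term of $\hat s_k$ is within $2\delta$ of $\langle g_k,\bar g+e\rangle$. Hence
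$$|\hat s_k-\langle g_k,\bar g\rangle|\le|\langle Qg_k,e\rangle|+\|VT\zeta\|+\sqrt b\,\delta\|a\|+2\delta. \tag{5}$$

**Perturbation terms.** We have $\|VT\|\le1/(2\sqrt\lambda)$ and $\|T\|\le1/\lambda$. The choice of ridge ensures $C\lambda\ge1$ and $\lambda\ge b\delta^2$. By (4),
$$\mathbb E\|VT\zeta\|\le\frac\delta2,\qquad \sqrt b\,\delta\,\mathbb E\|a\|\le\frac{\delta}{2\sqrt{C\lambda}}+\frac{\sqrt b\,\delta^2}{\sqrt C\,\lambda}\le\frac{3\delta}2 .$$
So the last three terms of (5), which do not depend on $k$, contribute at most $4\delta$ in expectation.

**Main term.** Since $\|Q\|\le1$, we always have $\max_k|\langle Qg_k,e\rangle|\le\|e\|$. If $b<c_1\log N$, then (4) bounds the expectation by $c\rho(m)$, and the proof is complete.

Otherwise, consider the event of Lemma 2. By (1), $UU^\top\preceq2VV^\top+2b\delta^2I$. Hence $\Gamma\preceq\frac{2c_1C}{b}(VV^\top+\lambda I)$, and
$$Q\Gamma Q\preceq\frac{2c_1C\lambda}{b}Q\preceq\nu I,\qquad \nu=2c_1\Big(\frac\Lambda b+C\delta^2\Big).$$

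Condition on the first $b$ trials. Then $\langle Qg_k,e\rangle$ averages $bC$ draws from the population $\big(\langle Qg_k,g_j-\bar g\rangle\big)_j$. This population is centered, bounded by $2$, and has variance at most $\nu$.

Sampling each cohort without replacement does not increase the moment generating function [18, Theorem 4]. Bernstein's moment bound and the maximal inequality [19, Corollary 2.6] therefore bound the conditional expectation of $\max_k|\langle Qg_k,e\rangle|$ by
$$\sqrt{\frac{2\nu\log(2N)}{bC}}+\frac{2\log(2N)}{3bC}\le c\Big(\frac{\sqrt{\Lambda\log N}}{b\sqrt C}+\delta\Big).$$
Here we used $b\ge\log N$ and $\log N/C\le\Lambda$.

The complementary event depends only on the first $b$ cohorts. It contributes at most $N^{-1}(bC)^{-1/2}\le1/(b\sqrt C)$. Since $b\ge m/3$, the lemma follows. ∎

### A.4. Proofs of Theorem 1 and Corollary 1

By Assumption 1 and smoothness, fresh trials satisfy (1) with $\delta=M\eta$. Lemmas 1 and 3 then give Theorem 1.

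For the corollary, condition on the history before round $t-R$, and let $g_k$ be the gradients at the start of that round. Each round moves the model by at most $\eta$, so every gradient stays within $RM\eta$ of $g_k$ throughout the window. Thus (1) holds with $\delta=(R+1)M\eta$.

Each trial cohort is drawn independently of the past, so Lemma 3 applies. The scores in round $t$ differ from $\langle g_k,\bar g\rangle$ by at most $2RM\eta$, and Lemma 1 finishes the proof. ∎

## B. Proofs of the Lower Bounds

In all constructions, $w=0$ and $h_k=\nabla l_k$. For linear losses $l_k(x)=\langle g_k,x\rangle$, we have $\Delta L(K)=-\eta\bar s(K)$ exactly.

In B.1–B.3 we bound the average regret over a random instance, so we may fix the rule's random seed. It suffices to prove the two terms of each bound on separate instances. The notation $o(1)$ refers to $N\to\infty$, uniformly over the permitted $m$ and $C$.

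### B.1. Proof of Theorem 2: The Sampling Term

**Instance.** Set
$$\alpha=\frac{(1-\sqrt\gamma)^2}{16},\quad n=(m+1)C,\quad J=\lfloor N/C\rfloor,\quad D=\Big\lceil\frac{\max\{m,\log N\}}{\alpha}\Big\rceil,$$
$$\sigma^2=\frac1{10D},\qquad\omega^2=\frac{\alpha\sigma^2}{n},\qquad r=\sigma\omega\sqrt D=\frac{\sqrt\alpha}{10\sqrt{Dn}}.$$
Note that $n/N=o(1)$ and $\log N\le(2+o(1))\log J$.

Use linear losses with $g_k=\theta+z_k$, where $\theta\sim\mathcal N(0,\omega^2I_D)$ and $z_k\sim\mathcal N(0,\sigma^2I_D)$ are independent. We enforce $\|g_k\|\le1$ at the end. Until then, extend the rule arbitrarily to all transcripts.

We give the rule extra information. A poll at $x$ reveals $\langle x,\theta\rangle$ and every $\langle x,z_k\rangle$. We may then assume that it polls $m$ orthonormal vectors $x_1,\dots,x_m$. We may also assume that it requests updates from exactly $n$ distinct clients, including those in its output $\hat K$. Let $P$ be the projection onto the span of all the polls.

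Each query is a linear measurement determined by the preceding answers. Conditioning on a transcript therefore gives the same Gaussian law as if those measurements had been fixed in advance. This has two consequences.

- **(a)** Condition on $\theta$ and the transcript so far, and let $P'$ project onto the polls so far. For a client not yet requested, $(I-P')z_k\sim\mathcal N(0,\sigma^2(I-P'))$.
- **(b)** Given the final transcript, $(I-P)\theta$ has covariance $(\omega^{-2}+n\sigma^{-2})^{-1}(I-P)=\frac{\omega^2}{1+\alpha}(I-P)$.

By (b) and $m\le\alpha D$,
$$\mathbb E\|P\theta\|^2\le D\omega^2-\frac{(D-m)\omega^2}{1+\alpha}\le2\alpha D\omega^2. \tag{6}$$

**What the rule achieves.** Let $P_k$ project onto the polls made before client $k$ is requested, with $P_k=P$ if it is never requested. Write
$$\langle z_k,\theta\rangle=X_k+F_k,\qquad X_k=\langle P_kz_k,\theta\rangle .$$

The term $X_k$ is the sum of $\langle x_j,z_k\rangle\langle x_j,\theta\rangle$ over those polls. By (a) and successive conditioning,
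$$\mathbb E\exp\big(tX_k-t^2\sigma^2\|P_k\theta\|^2/2\big)=1 .$$
Since $\|P_k\theta\|\le\|P\theta\|$, summing over $k$ and applying Jensen's inequality gives
$$t\,\mathbb E\max_kX_k\le\log N+t^2\sigma^2\,\mathbb E\|P\theta\|^2/2 .$$
Optimizing $t>0$ and using (6), we obtain $\mathbb E\max_kX_k\le2r\sqrt{\alpha\log N}$.

Next, by (a), the term $F_k$ of the $i$-th requested client satisfies $\mathbb E[\exp(tF_k)\mid\theta]\le\exp(t^2\sigma^2\|\theta\|^2/2)$ for each $i$. Convexity gives
$$\exp\big(t\bar F(\hat K)\big)\le\frac1C\sum_{k\text{ requested}}\exp(tF_k).$$
Taking conditional expectations and optimizing $t$ yields $\mathbb E[\bar F(\hat K)\mid\theta]\le\sigma\|\theta\|\sqrt{2\log(m+1)}$.

Now $\mathbb E\|\theta\|\le\omega\sqrt D$ and $\log(m+1)\le(\gamma+o(1))\log J$. Combining the two terms,
$$\mathbb E\langle\bar z(\hat K),\theta\rangle\le\big(\sqrt\gamma+2\sqrt\alpha+o(1)\big)\,r\sqrt{2\log J}. \tag{7}$$

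**What is achievable.** Take $C$ disjoint groups of $J$ clients. Let $K^\circ$ contain the maximizer of $\langle z_k,\theta\rangle$ in each group. The expected maximum of $J$ independent standard normals is $(1-o(1))\sqrt{2\log J}$, and $\mathbb E\|\theta\|=(1-o(1))\omega\sqrt D$. Hence
$$\mathbb E\langle\bar z(K^\circ),\theta\rangle=(1-o(1))\,r\sqrt{2\log J}. \tag{8}$$

Up to a term common to all clients, $s_k=\langle z_k,\theta\rangle+\langle z_k-\bar z,\bar z\rangle$. The Gaussian vector $z_k-\bar z$ is independent of $\bar z$ and has covariance at most $\sigma^2I$. Therefore
$$\mathbb E\max_k|\langle z_k-\bar z,\bar z\rangle|\le\sigma^2\sqrt{\frac{2D\log(2N)}N}=r\sqrt{\frac{2n\log(2N)}{\alpha N}}=o\big(r\sqrt{\log J}\big).$$
Subtracting (7) from (8), we conclude that
$$\mathbb E\,\mathrm{Reg}\ge\Big(\frac{1-\sqrt\gamma}2-o(1)\Big)\eta r\sqrt{2\log J}. \tag{9}$$

**Bounded gradients.** Let $\mathcal B$ be the event that some $\|g_k\|>1$. Each $\|g_k\|^2$ is at most a $\chi^2_D$ variable divided by $5D$, and $\Pr(\chi_D^2>5D)\le\exp(-D)$. Since $D\ge16\log N$, we get $\Pr(\mathcal B)\le\exp(-D/2)$.

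Always $\mathrm{Reg}\le2\eta\|\bar g\|\max_k\|g_k\|$. Gaussian moments give $\mathbb E\|\bar g\|^4\le c/n^2$ and $\mathbb E\max_k\|g_k\|^4\le cN$. By Hölder's inequality,
$$\mathbb E[\mathrm{Reg}\cdot\mathbf 1_{\mathcal B}]\le c\eta\, n^{-1/2}N^{1/4}\exp(-D/4)=o(\eta r).$$
So (9) still holds when only instances outside $\mathcal B$ are counted, and these satisfy Assumption 1. Finally, $r\sqrt{\log J}\ge c_\gamma\rho(m)$. ∎

### B.2. Proof of Theorem 2: The Curvature Term

Take $J=\lfloor N/C\rfloor$ disjoint cohorts $K_1,\dots,K_J$. Put $g_k=\mathbf e_j/2$ on $K_j$, where $\mathbf e_j$ is a standard basis vector, and $g_k=0$ on the remaining clients. The open balls $B_j$ of radius $r=\eta/4$ around $x_j=-\eta\mathbf e_j/2$ are disjoint, and their closures do not contain $0$.

Choose $j^*$ uniformly, and set
$$l_k(x)=\langle g_k,x\rangle-\psi(x-x_{j^*}),\qquad \psi(x)=\frac{Mr^2}{8}\Big(1-\frac{\|x\|^2}{r^2}\Big)_+^2 .$$
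The gradient of $\psi$ is continuous and has norm at most $Mr/2\le1/8$. Inside the ball, the Hessian eigenvalues are $-\frac M2(1-s)$ and $-\frac M2(1-3s)$, where $s=\|x\|^2/r^2$. Hence Assumption 1 holds, and $h_k(0)=g_k$.

Every $K_j$ is optimal for the linear part of the loss. The cohort $K_{j^*}$ gains an additional $\psi(0)=M\eta^2/128$. Thus any cohort whose model lies outside $B_{j^*}$ has regret at least $M\eta^2/128$.

Run the rule with $\psi$ replaced by zero. Its polls and the model of its output meet at most $m+1$ balls. If $B_{j^*}$ is not one of them, the run on the actual instance is identical. This happens with probability at least $1-(m+1)/J\ge\frac12$, so $\mathbb E\,\mathrm{Reg}\ge M\eta^2/256$. ∎

### B.3. Proof of Theorem 3

By Theorem 2, it suffices to prove a lower bound $c_\gamma\eta\log N/(mC)$ when $C\le\log N$. Put
$$n=mC,\qquad J=\lfloor N^{(1-\gamma)/3}\rfloor,\qquad p=\frac{\log J}{4n}.$$
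Then $Jp=o(1)$ and $nJC/N=o(1)$, and $pN$ is at least a fixed positive power of $N$.

**Instance.** Use linear losses, and choose $j^*\in\{1,\dots,J\}$ uniformly. Fix disjoint candidate cohorts $K_1,\dots,K_J$, with $g_k=(\mathbf e_0-\mathbf e_j)/2$ on $K_j$.

Every other client independently receives label $j$ with probability $p$ for each $j\ne j^*$, and is otherwise unlabelled. A client with label $j$ has $g_k=\mathbf e_0/4+\mathbf e_j/2$. An unlabelled client has $g_k=\mathbf e_0/4$.

Let $n_j$ count the clients with label $j$. By Chernoff's bound, with probability $1-o(1)$ we have $n_j\in[pN/2,2pN]$ for all $j\ne j^*$. The coordinates of $\bar g$ satisfy
$$\langle\bar g,\mathbf e_0\rangle\ge\tfrac14,\qquad\langle\bar g,\mathbf e_j\rangle=\frac{n_j-C}{2N}.$$
On this event, the score on $K_{j^*}$ exceeds the score on any other $K_j$ by $n_j/(4N)\ge p/8$. It exceeds the score of every non-candidate by at least $1/16-p/2\ge p/8$.

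**Information.** With probability $1-o(1)$, no candidate enters a trial. Let $\mathcal U$ be the set of labels held by no sampled client, so that $j^*\in\mathcal U$.

When no candidate is sampled, the transcript is determined by the trial cohorts and the member lists of the labels outside $\mathcal U$. The probability of these data is the same for every value of $j^*$ in $\mathcal U$. Given them, $j^*$ is uniform on $\mathcal U$, so the expected fraction of the output lying in $K_{j^*}$ is at most $1/|\mathcal U|$.

At most $n$ clients are sampled, and $(1-p)^n\ge J^{-1/2}$. By negative association of multinomial counts [20],
$$\Pr(|\mathcal U|=1)\le(1-J^{-1/2})^{J-1}=o(1).$$
Therefore $\mathbb E\,\mathrm{Reg}\ge(\frac12-o(1))\,\eta p/8\ge c_\gamma\eta\log N/(mC)$. ∎

### B.4. Proof of Theorem 4

For large $N$, choose $\mu\in\big[\frac1{14\sqrt{mC}},\frac1{7\sqrt{mC}}\big]$ such that $N(1+\mu)/2$ is an integer. Consider two linear instances, in which $N(1\pm\mu)/2$ clients have gradient $+1$ and the others have gradient $-1$. In either instance, the regret is $2\eta\mu$ times the fraction of selected clients of the minority type.

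An independent rule ranks one type above the other or ties them. Its verdict depends only on $f$ and $(v_1,\dots,v_m)$. For each of the three verdicts, the expected minority fractions in the two instances sum to at least $1-\mu\ge6/7$.

Reveal the types of the $mC$ sampled clients one at a time. Given any common history, the two conditional probabilities of type $+1$ lie in $[\frac14,\frac34]$ and differ by at most $2\mu$. The chain rule bounds the Kullback–Leibler divergence by $\frac{64}{3}mC\mu^2<\frac12$. By Pinsker's inequality, the two laws of the verdict have total variation distance at most $\frac12$.

The two expected minority fractions therefore sum to at least $3/7$. On one of the instances,
$$\mathbb E\,\mathrm{Reg}\ge\frac{3\eta\mu}{7}\ge\frac{3\eta}{98\sqrt{mC}}.\qquad∎$$
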